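# Replacing Gaussian rows by means of a posterior copy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge32$, and let a countable message $W$ depend arbitrarily on $S$ and on a standard Gaussian matrix independent of $S$. Append at least $d/8$ fresh Gaussian rows, for a total of at most $7d/8$. We give a short proof that replacing all the rows by fresh ones raises the information between $S$ and $W$, conditional on the rows and their exact labels, by at most $7d+33H(W)/d$. This contains a comparison theorem of OpenAI. The proof rounds the labels, draws a posterior copy of the signal, and applies the chain rule. It needs no projection densities and no decomposition of the posterior. We also rederive the streaming consequence: with $o(d^2)$ persistent bits and a deterministic horizon, reaching angular error $\epsilon\le1/10$ with probability $3/5$ under the uniform prior takes $\Omega(d\log(1/\epsilon))$ exact observations.

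## 1 Introduction

Gaussian rows that helped produce a message need not remain Gaussian once the message is known. Their labels may then reveal a different amount about the signal than the labels of fresh rows would. OpenAI [9] bounded this discrepancy and deduced a sample lower bound for linear regression with bounded memory. This paper gives a simpler proof of both results.

The comparison is as follows. Let $S$ be uniform on $\mathbb S^{d-1}$, and let $A$ be an independent $m\times d$ standard Gaussian matrix. Let $W$ be a countable variable of finite entropy, measured in nats, having any joint law with $(S,A)$. Let $C$ and $G$ be standard Gaussian matrices with $r$ and $\ell=m+r$ rows, each independent of $(S,A,W)$. For $d\ge32$, $r\ge d/8$ and $\ell\le7d/8$, Theorem 4.1 states that

$$
I(S;W\mid G,GS)\le I(S;W\mid A,C,AS,CS)+7d+\frac{33H(W)}{d}.
$$

The case $m=\lfloor d/10\rfloor$, $\ell=\lfloor d/2\rfloor$, $H(W)\le d^2$ is the main theorem of that paper [9, Theorem 4.1], with constant $K=40$. Other row counts give its Propositions 5.3 and 5.4.

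### Bounded memory, exact labels, and earlier proofs

Memory lower bounds were proved for sparse regression by Steinhardt and Duchi [13], for parity learning by Raz [11], and for Gaussian regression with small noise by Sharan, Sidford, and Valiant [12]. For exact labels, the order $d\log(1/\epsilon)$ is due to OpenAI. Two of those proofs [7, 10] propagate success bounds backward through blocks of samples, and [7] allows memory up to any fixed multiple of $d^2$.

The proof of the main comparison in [9] has three analytic parts. It constructs densities for exact projections and verifies their logarithmic integrability. It bounds a moment of these densities, of order proportional to $d$, by tube and shell estimates. It then splits the posterior by a critical radius and a mass level, so that the moment bound matches a covering bound. The present argument uses none of these parts.

Several of its ideas do come from earlier work.

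- The device of keeping $A$ fixed while resampling $C$ is from [9, Theorem 3.1]. Lemma 3.1 below is an approximate, logarithmic version of [9, Lemma 6.4], which shows that vectors chosen from independent random kernels span a large volume. Predicting fresh labels from a nearby auxiliary point appears in [9, Lemma 6.6].
- The closest use of posterior sampling is [8]. There, order $d$ replicas are drawn given the exact data $(A,AS)$, and their total correlation is analysed through an explicit measure on tuples with equal labels. Our copy also conditions on the message, and its law is never computed.
- Conditionally independent copies are a standard source of entropy inequalities, going back to Zhang and Yeung [14]; see also [4].
- The principle that well-separated, almost null vectors reveal much about a random matrix underlies the space lower bounds of Dagan, Kur, and Shamir [2] and of Marsden, Sharan, Sidford, and Valiant [6].

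### The learner and the sample bound

We use the model of [9, Definition 1.1] with the uniform prior.

**Definition 1.1 (Finite-state learner).** Fix integers $M,T\ge0$. The signal $S$ is uniform on $\mathbb S^{d-1}$, and $a_1,a_2,\dots$ are independent $N(0,I_d)$ rows, independent of $S$. At each index the learner holds one of at most $2^M$ states. A random seed may select its rules. The seed and the initial state are jointly independent of the signal and the rows.

At index $t\ge1$, the new state and the decision to stop are drawn, with fresh randomness, from a kernel of $t$, the old state, and $(a_t,\langle a_t,S\rangle)$. The learner may also stop before reading any sample. It stops at some $\tau\le T$ and draws a unit vector $\widehat S$ from a kernel of $\tau$ and its terminal state. The whole experiment is jointly measurable. For each seed, the kernels are measurable in the sample for the completion of Gaussian measure times Lebesgue measure. The learner *succeeds at accuracy* $\epsilon$ if $\arccos\langle\widehat S,S\rangle\le\epsilon$.

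For $d\ge100$ and $0<\epsilon\le1/10$, Theorem 5.2 shows that success probability at least $3/5$ forces

$$
T\ge10^{-6}\,\frac{d\log(1/\epsilon)}{1+M/d^2}.
$$

For $M=o(d^2)$ this gives [9, Theorem 8.4].

### How the proof works

Section 2 rounds all labels to precision $2^{-n}$. It then draws a second signal $U$ from the posterior given $W$, $A$, $C$ and the rounded labels of these rows. The chain rule bounds the cost of replacement by the difference of two terms. The first is the entropy of fresh labels given $U$. The second is the information that $U$ carries about $(A,C)$ given $(S,W)$.

Put $X=2^n(S-U)$. The first term is at most about $\ell\,\mathbb E\log^+\|X\|$, since the fresh labels of $S$ and $U$ differ by $\ell$ integers of size about $\|X\|$. The second is at least about the same amount, since every row of $A$ and $C$ has inner product at most one with $X$. Section 3 proves this lower bound despite the dependence between $A$ and $W$.

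Section 4 subtracts the two bounds and lets $n\to\infty$. Section 5 applies the result to a learner.

## 2 Rounded labels and a posterior copy

Logarithms are natural, and $\log^+x=\log\max\{1,x\}$. We write $\gamma_k$ for the law of a $k\times d$ standard Gaussian matrix and $\|\cdot\|$ for the Euclidean or operator norm. All variables take values in standard Borel spaces. We freely use data processing and the chain rule for mutual information, which hold there with values in $[0,\infty]$; see [3].

**Lemma 2.1 (Three elementary bounds).**

(a) *Suppose that $\xi$ has law $\mu$ and that $(\xi,\zeta)$ lies almost surely in a measurable set $E$, with sections $E_z=\{x:(x,z)\in E\}$. Then $I(\xi;\zeta)\ge\mathbb E\log(1/\mu(E_\zeta))$.*

(b) *An integer-valued variable $Z$ satisfies $H(Z)\le\log\big(9(1+\mathbb E|Z|)\big)$.*

(c) *For $k\ge2$, a ball of radius $t$ with any center has uniform measure at most $t^{k-1}$ on $\mathbb S^{k-1}$.*

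*Proof.* (a) We have $I(\xi;\zeta)=\mathbb E\,D(P_{\xi\mid\zeta}\|\mu)$. Apply data processing to the indicator of $E_\zeta$.

(b) Assume that $t=1+\mathbb E|Z|$ is finite. Since $\sum_{z\in\mathbb Z}e^{-|z|/t}\le1+2t\le3t$, Gibbs' inequality gives $H(Z)\le\log(3t)+1\le\log(9t)$.

(c) Assume that $t<1$ and that the ball meets the sphere. The intersection is a cap of diameter at most $2t$, so its angular radius satisfies $\theta<\pi/2$ and $\sin\theta\le t$. The polar angle has density proportional to $\sin^{k-2}u$ on $[0,\pi]$. Substituting $\sin u=y\sin\theta$ gives

$$
\int_0^\theta\sin^{k-2}u\,du\le t^{k-1}\int_0^1\frac{y^{k-2}\,dy}{\sqrt{1-y^2}}=t^{k-1}\int_0^{\pi/2}\sin^{k-2}u\,du.\qquad\square
$$

### 2.1 Rounding the two experiments

Let $m,r\ge1$ and $\ell=m+r$. Let $S$ be uniform on $\mathbb S^{d-1}$, and let $A\sim\gamma_m$ be independent of $S$. Let $W$ be countable with $H(W)<\infty$, and let $C\sim\gamma_r$ be independent of $(S,A,W)$. Write $G_1=(A;C)$ for the stacked matrix, and let $G_0\sim\gamma_\ell$ be independent of all these variables.

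For $i=0,1$ and an integer $n\ge0$, put

$$
J_i=I(S;W\mid G_i,G_iS),\qquad Y_i=\lfloor2^nG_iS\rfloor\in\mathbb Z^\ell,\qquad J_i^{(n)}=I(S;W\mid G_i,Y_i),
$$

with the floor taken in each coordinate. Both $J_i$ and $J_i^{(n)}$ are at most $H(W)$.

**Lemma 2.2 (Removing the rounding).** *As $n\to\infty$, $J_i^{(n)}\to J_i$.*

*Proof.* We have $J_i^{(n)}=H(W\mid G_i,Y_i)-H(W\mid G_i,S)$, and the same formula holds for $J_i$ with $G_iS$ in place of $Y_i$. With $\eta(p)=-p\log p$,

$$
H(W\mid G_i,Y_i)=\sum_w\mathbb E\,\eta\big(\mathbb P(W=w\mid G_i,Y_i)\big).
$$

The $\sigma$-fields generated by $(G_i,Y_i)$ increase to the one generated by $(G_i,G_iS)$. By martingale convergence, each summand tends to its counterpart for exact labels. By Jensen's inequality it is at most $\eta(\mathbb P(W=w))$, which is summable. Dominated convergence finishes the proof. $\square$

The pairs $(S,G_0)$ and $(S,G_1)$ have the same product law. Hence $h_n=H(Y_i\mid G_i)$ does not depend on $i$, and the chain rule gives

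$$
I(S;W,G_i,Y_i)=h_n+J_i^{(n)}.\tag{1}
$$

Each coordinate of $Y_i$ has mean absolute value at most $1+2^n$. Lemma 2.1(b) therefore gives

$$
h_n\le\ell\,(n\log2+4).\tag{2}
$$

### 2.2 A second signal with the same labels

Fix $n$. Let $U$ be a conditionally independent copy of $S$ given $(W,G_1,Y_1)$, and keep $G_0$ independent of $(S,U,W,G_1)$. Exchanging $S$ and $U$ preserves the law of $(S,U,W,G_1,Y_1)$. In particular $\lfloor2^nG_1U\rfloor=Y_1$ almost surely, so

$$
X=2^n(S-U)\quad\text{satisfies}\quad\|G_1X\|_\infty\le1.\tag{3}
$$

**Proposition 2.3 (The copy inequality).** *All terms below are finite, and*

$$
I(S;U,W)+I(U;G_1\mid S,W)=h_n+J_1^{(n)},\tag{4}
$$

$$
J_0^{(n)}-J_1^{(n)}\le H(Y_0\mid G_0,U)-I(U;G_1\mid S,W).\tag{5}
$$

*Proof.* By exchangeability $I(S;U,W)=I(U;S,W)$, so the left side of (4) is $I(U;S,W,G_1)$. Now $Y_1$ is a function of $(S,G_1)$, and $U$ is independent of $S$ given $(W,G_1,Y_1)$. Thus

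$$
I(U;S,W,G_1)=I(U;W,G_1,Y_1)=I(S;W,G_1,Y_1).
$$

Equation (1) gives (4), and (2) gives finiteness.

Since $G_0$ is independent of $(S,U,W)$, equation (1) also gives

$$
h_n+J_0^{(n)}\le I(S;U,W,G_0,Y_0)\le I(S;U,W)+H(Y_0\mid G_0,U).
$$

Substituting the value of $I(S;U,W)$ from (4) proves (5). $\square$

## 3 The information carried by an almost null vector

We now bound the last term of (5) from below, using only the constraint (3). In this section

$$
d\ge32,\qquad d/8\le r\le d,\qquad q=\lfloor r/2\rfloor\ge d/32.
$$

We need two standard estimates for an $r\times k$ standard Gaussian matrix $\Gamma$:

$$
\mathbb E\|\Gamma\|\le\sqrt r+\sqrt k\quad(k\ge1),\qquad\qquad\mathbb E\,\frac1{s_{\min}(\Gamma)}\le\frac{e\sqrt r}{r-k}\quad(2\le k\le r-2).\tag{6}
$$

Here $s_{\min}$ is the least singular value. Both appear in [5, Propositions 10.1 and 10.2]; the second rests on a tail bound of Chen and Dongarra [1].

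**Lemma 3.1 (Distance from a fixed subspace).** *Let $V\subset\mathbb R^d$ be a fixed subspace of dimension at most $q$, and let $C\sim\gamma_r$. Every random vector $X$ with $\|CX\|_\infty\le1$, however it depends on $C$, satisfies*

$$
\mathbb E\log^+\|X\|\le\mathbb E\log^+\operatorname{dist}(X,V)+4.
$$

*Proof.* Enlarging $V$ only decreases the distance, so assume that $\dim V=q$. Let $s$ be the least singular value of $C|_V$, which is an $r\times q$ standard Gaussian matrix in an orthonormal basis of $V$. Let $v$ be the projection of $X$ onto $V$, and put $\delta=\max\{1,\|X-v\|\}$. Then

$$
s\|v\|\le\|Cv\|\le\|CX\|+\|C\|\,\|X-v\|\le(\sqrt r+\|C\|)\,\delta.
$$

Since $s\le\|C\|$, it follows that

$$
\max\{1,\|X\|\}\le\delta+\|v\|\le\delta\cdot(\sqrt r+2\|C\|)\cdot s^{-1}.
$$

Take logarithms and apply Jensen's inequality to each of the last two factors separately. By (6), they contribute at most

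$$
\log(3\sqrt r+2\sqrt d)+\log(2e/\sqrt r)\le\log\big(2e(3+2\sqrt8)\big)<4.\qquad\square
$$

**Proposition 3.2 (Information in an almost null vector).** *Let $A\sim\gamma_m$, let $Z$ satisfy $I(A;Z)<\infty$, and let $C\sim\gamma_r$ be independent of $(A,Z)$. If $X$ is a bounded random vector with $\|AX\|_\infty\le1$ and $\|CX\|_\infty\le1$, then*

$$
I(X;A,C\mid Z)\ge(m+r)\,\mathbb E\log^+\|X\|-4m-\frac{I(A;Z)}q.
$$

*Proof.* For fixed vectors $x_1,\dots,x_j$, let $\delta_i$ be the distance from $x_i$ to the span of its predecessors. Given the inner products of a Gaussian row with those predecessors, its inner product with $x_i$ is normal with variance $\delta_i^2$. It therefore lies in $[-1,1]$ with conditional probability at most $1/\max\{1,\delta_i\}$. Multiplying over $i$ and over the rows gives

$$
-\log\gamma_k\{g:\|gx_i\|_\infty\le1\text{ for all }i\le j\}\ge k\sum_{i\le j}\log^+\delta_i.\tag{7}
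$$

Put $\Delta=\mathbb E\log^+\|X\|$. The independence of $C$, Lemma 2.1(a), and (7) with $j=1$ give

$$
I(X;C\mid A,Z)=I(C;X,A,Z)\ge r\Delta.\tag{8}
$$

The same argument for $A$ would lose all of $I(A;Z)$. We divide that loss among $q$ vectors. Given $(A,Z)$, draw $(C_1,X_1),\dots,(C_q,X_q)$ independently from the conditional law of $(C,X)$. Let $\delta_i$ now denote the distance from $X_i$ to the span of $X_{<i}=(X_1,\dots,X_{i-1})$.

The conditional law of $C$ given $(A,Z)$ is $\gamma_r$, so $C_i$ is independent of $X_{<i}$. Applying Lemma 3.1 conditionally on $X_{<i}$ gives $\mathbb E\log^+\delta_i\ge\Delta-4$. Every $X_i$ satisfies $\|AX_i\|_\infty\le1$. Hence Lemma 2.1(a) and (7) give the first inequality in

$$
qm(\Delta-4)\le I(A;Z,X_1,\dots,X_q)\le I(A;Z)+q\,I(X;A\mid Z).\tag{9}
$$

The second follows from the chain rule, because conditional independence gives

$$
I(X_i;A\mid Z,X_{<i})\le I(X_i;A,X_{<i}\mid Z)=I(X;A\mid Z).
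$$

Divide (9) by $q$ and add (8). $\square$

## 4 The copy makes the distance terms cancel

**Theorem 4.1 (Row replacement).** *In the setting of Subsection 2.1, suppose that $d\ge32$, $r\ge d/8$ and $\ell\le7d/8$. Then*

$$
I(S;W\mid G_0,G_0S)\le I(S;W\mid A,C,AS,CS)+7d+\frac{33H(W)}d.
$$

*In particular, the additive cost is at most $40d$ when $H(W)\le d^2$.*

*Proof.* Fix $n$, and take $U$ and $X$ from Subsection 2.2. Put

$$
\rho=\max\{\|S-U\|,2^{-n}\},\qquad N=\lfloor\log(2/\rho)\rfloor,\qquad\Delta=\mathbb E\log^+\|X\|=\mathbb E\log(2^n\rho).
$$

The variable $N$ is a bounded nonnegative integer, and $\rho\le2e^{-N}\le e\rho$.

**The two terms of the copy inequality.** Apply Proposition 3.2 with $Z=(S,W)$. Given $S$, the variables $X$ and $U$ determine each other. Also $I(A;S,W)=I(A;W\mid S)\le H(W)$. Therefore

$$
I(U;G_1\mid S,W)\ge\ell\Delta-4m-\frac{32H(W)}d.\tag{10}
$$

Given $(G_0,U)$, the label $Y_0$ is determined by the integer vector $Y_0-\lfloor2^nG_0U\rfloor$. The coordinate of this vector belonging to a row $g$ has absolute value at most $1+|\langle g,X\rangle|$. As $g$ is independent of $X$, the conditional mean of this bound given $N$ is at most $1+2^{n+1}e^{-N}$. By Lemma 2.1(b) and $2^n\rho\ge1$, the entropy of the coordinate given $N$ is at most

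$$
\mathbb E\log\big(9(2+2^{n+1}e^{-N})\big)\le\mathbb E\log\big(9(2+e)\,2^n\rho\big)\le\Delta+4.
$$

Summing over the coordinates gives

$$
H(Y_0\mid G_0,U)\le H(N)+\ell\Delta+4\ell.\tag{11}
$$

Insert (10) and (11) into (5). The terms $\ell\Delta$ cancel, leaving

$$
J_0^{(n)}-J_1^{(n)}\le H(N)+4(\ell+m)+\frac{32H(W)}d.\tag{12}
$$

**The entropy of the scale.** It remains to bound $H(N)$ uniformly in $n$, which we do by estimating $I(S;U)$ from both sides. We have $n\log2-\Delta=\mathbb E\log(1/\rho)\le\mathbb EN+1$ and $J_1^{(n)}\le H(W)$. So (4), (2) and (10) give

$$
I(S;U)\le\ell\,\mathbb EN+5\ell+4m+2H(W).
$$

On the other hand, $S$ lies in the ball of radius $2e^{-N}$ about $U$. Lemma 2.1(a,c), followed by the bound on $H(N)$ from Lemma 2.1(b), gives

$$
(d-1)(\mathbb EN-1)\le I(S;U,N)\le I(S;U)+H(N)\le I(S;U)+3+\mathbb EN.
$$

Combining the last two displays, and using $\ell\le7d/8$ and $m\le3d/4$, we obtain

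$$
(d-\ell-2)\,\mathbb EN\le9d+2H(W).
$$

Since $d-\ell-2\ge d/16$, it follows that $\mathbb EN\le144+32H(W)/d$. Lemma 2.1(b) then gives $H(N)\le8+H(W)/d$.

Finally, $4(\ell+m)+8\le6.5d+8\le7d$. The right side of (12) is thus at most $7d+33H(W)/d$ for every $n$. Let $n\to\infty$ and apply Lemma 2.2. $\square$

## 5 From the comparison to a sample lower bound

The deduction follows the plan of [9, Section 8]. An accurate output needs much conditional information, and each block of samples adds little. Throughout this section

$$
d\ge100,\qquad\ell=\lfloor d/2\rfloor,\qquad0<\epsilon\le1/10,\qquad L=\log(1/\epsilon).
$$

**Lemma 5.1 (Information in an accurate output).** *Let $S$ be uniform on $\mathbb S^{d-1}$, and let $G\sim\gamma_\ell$ be independent of $S$. Let $\widehat S$ have any joint law with $(S,G)$ for which $\mathbb P(\|\widehat S-S\|\le\epsilon)\ge3/5$. Then*

$$
I(S;\widehat S\mid G,GS)\ge dL/200.
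$$

*Proof.* Given $(G,GS)$, rotational invariance makes $S$ uniform on a sphere of some radius $R$ in an affine space of dimension $d-\ell$. The quantity $1-R^2$ is the squared length of the projection of $S$ onto the row space of $G$, so its mean is $\ell/d\le1/2$. Markov's inequality gives $\mathbb P(R<1/3)\le9/16$. Under the true law $P$, the event

$$
E=\{\|\widehat S-S\|\le\epsilon,\ R\ge1/3\}
$$

therefore has probability at least $3/5-9/16=3/80$.

Let $Q$ retain the laws of $(G,GS,S)$ and $(G,GS,\widehat S)$, but make $S$ and $\widehat S$ independent given $(G,GS)$. Lemma 2.1(c) gives $Q(E)\le(3\epsilon)^{d-\ell-1}\le\epsilon^{(d-\ell-1)/2}$. By data processing under the indicator of $E$,

$$
I(S;\widehat S\mid G,GS)=D(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge\frac3{160}(d-\ell-1)L-\log2.
$$

This is at least $dL/200$, because $d-\ell-1\ge0.49d$ and $dL\ge100\log10$. $\square$

**Theorem 5.2 (Sample lower bound).** *Let $d\ge100$ and $0<\epsilon\le1/10$. If a learner in Definition 1.1 succeeds at accuracy $\epsilon$ with probability at least $3/5$, then*

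$$
T\ge10^{-6}\,\frac{d\log(1/\epsilon)}{1+M/d^2}.
$$

*In particular, if $M=o(d^2)$, then $T\ge c\,d\log(1/\epsilon)$ for an absolute $c>0$ and all sufficiently large $d$.*

*Proof.* By averaging, fix a seed for which success has probability at least $3/5$, the signal and rows keep their law, and the initial state is independent of them. Each pair $(a_t,\langle a_t,S\rangle)$ has a density with respect to Gaussian measure times Lebesgue measure. We may therefore take Borel versions of the finitely many transition probabilities without changing the law of the experiment. Success implies $\|\widehat S-S\|\le\epsilon$.

If $T\le\ell$, let $G$ consist of the first $\ell$ rows of the stream. Then $I(S;\widehat S\mid G,GS)=0$, contrary to Lemma 5.1. Hence $T>\ell$.

Let $W_t$ be the state at index $t$ when $t<\tau$, and the pair consisting of $\tau$ and the terminal state when $t\ge\tau$. It has at most $(T+2)2^M$ values, so

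$$
H(W_t)\le H_*:=M\log2+\log(T+2)\le2\max\{M,T\}.
$$

With $G_0\sim\gamma_\ell$ independent of the whole run, put $\Phi_t=I(S;W_t\mid G_0,G_0S)$. Then $\Phi_0=0$.

Set $m=\lfloor d/4\rfloor$, so that $r=\ell-m\ge d/8$. Let $A$ consist of the rows $a_{t+1},\dots,a_{t+m}$, and append $r$ rows independent of the run to form $G_1$. The variable $W_{t+m}$ is drawn from a kernel of $(W_t,A,AS)$, and $G_1$ is independent of $(S,W_t)$. Data processing gives

$$
I(S;W_{t+m}\mid G_1,G_1S)\le I(S;W_t\mid G_1,G_1S)=\Phi_t.
$$

Theorem 4.1 now yields $\Phi_{t+m}\le\Phi_t+7d+33H_*/d$.

The learner has stopped after $b=\lceil T/m\rceil\le2T/m\le10T/d$ blocks, and $\widehat S$ is drawn from a kernel of $W_{bm}$. By Lemma 5.1 and data processing,

$$
\frac{dL}{200}\le\Phi_{bm}\le\min\Big\{H_*,\ T\Big(70+\frac{330H_*}{d^2}\Big)\Big\}.
$$

If $T\ge M$, the first term of the minimum is at most $2T$. If $T<M$, the second is at most $660\,T(1+M/d^2)$. Either case gives the stated bound. $\square$

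A learner that succeeds with probability at least $3/5$ for every fixed signal also does so under the uniform prior, and so obeys the same bound.
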